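# MUSIC with Random Sensors: Removing the Logarithm for Supports of Small Additive Energy

Claude

*Autonomous unpublished manuscript*

***Abstract*—The known stability bound for MUSIC on a random subarray of a uniform linear array uses order $s\log s$ sensors for $s$ separated frequencies. This paper asks which supports are responsible for the logarithm. Fix a support with gap at least $1/(N+1)$, where $N$ is the aperture, and let $Q$ be its additive energy at that resolution. If the full array has a lower Ingham constant bounded away from zero, we prove that order $s+Q^{1/3}\log s$ uniformly chosen sensors satisfy a lower Ingham inequality. At large apertures this order is optimal in the worst case over supports of a given energy. If $Q=o(s^3/\log^3 s)$, the full steering vectors are asymptotically orthogonal, and the number $n$ of sensors satisfies $s/n\to y\in(0,1)$, then the normalized smallest singular value tends in probability to the Gaussian value $1-\sqrt y$. The little-$o$ cannot be replaced by $O$. With $\log N$ in place of $\log s$, we also bound the perturbation of the MUSIC correlation function and exclude spurious peaks at small noise. The proof uses a barrier argument with a matrix-valued potential.**

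***Index Terms*—MUSIC, random sensing, Ingham inequalities, additive energy, Marchenko–Pastur edge**

## I. Introduction

Let $\mathbb T=[0,1)$ carry the wrapped distance $d$. A Uniform Linear Array (ULA) with sensors at $0,\dots,N$ has steering vectors
$$\phi(\omega)=(e^{-2\pi i t\omega})_{t=0}^N,\qquad \omega\in\mathbb T .$$
For a support $\mathcal S=\{\omega_1,\dots,\omega_s\}$, put $\Phi=[\phi(\omega_1)\ \cdots\ \phi(\omega_s)]$. We keep the sensors in a uniformly random $n$-element set $\mathcal N\subset\{0,\dots,N\}$ and write $\Phi^{\mathcal N}$, $\phi^{\mathcal N}$ for the corresponding rows. The data from $M$ snapshots are
$$Y^E=\Phi^{\mathcal N}Z+E,\tag{1}$$
where $Z\in\mathbb C^{s\times M}$ has rank $s$ and $E$ is arbitrary noise.

The sensitivity of MUSIC to $E$ is governed by $\sigma_{\min}(\Phi^{\mathcal N})$. Liao [1] proved a compressive Ingham inequality: if the gap $q=\min_{j\ne l}d(\omega_j,\omega_l)$ is somewhat above the Rayleigh length $1/N$, then order $s\log s$ sensors keep all singular values of $\Phi^{\mathcal N}/\sqrt n$ between two positive constants. When $\mathcal S$ is a subgroup of $\mathbb T$, coupon collecting makes the logarithm necessary [2], [3]. Subgroups are very special, however. For which supports is the logarithm needed, and where does stability begin for the others?

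We answer in terms of the additive energy
$$Q=\#\Big\{(j,k,l,m):\ d(\omega_j+\omega_k,\ \omega_l+\omega_m)<\tfrac1{N+1}\Big\}.\tag{2}$$
If $q\ge 1/(N+1)$, three indices leave at most two choices for the fourth, so $s^2\le Q\le2s^3$. Our main contribution is to show that the logarithm multiplies $Q^{1/3}$ rather than $s$. When this term is negligible and the full array is nearly orthogonal, stability begins at $n/s=1$.

Earlier work on Fourier submatrices treats all supports at once, which costs further logarithms [4], or takes the support at random [5], [6]. Random matrix limits for random subsets of deterministic frames were observed numerically in [7]. The closest results for a prescribed support come from covariance estimation.

- Oliveira's bound [8] requires $n$ of order $hs$, where $h$ is the fourth-moment constant in (7) below. Here $h$ can be of order $s$.
- Chafaï and Tikhomirov [9] reach the Marchenko–Pastur lower edge under a tail condition on all projections of large rank. This condition can fail at small energy (Section IV).
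- Tropp's Gaussian comparison [10], combined with intrinsic freeness [11], offers a route to $n=O(s)$ for supports without popular differences. The comparison model then has a semicircular edge, which is positive only for $n>4s$.
- The universality bounds of [12] need rows that are small on the scale of the whole matrix. This fails when $n$ is proportional to $s$.

Our proof descends from the barrier method of Batson, Spielman and Srivastava [13] and its randomized form [14], [9]. The new step is to replace the scalar potential $\operatorname{tr}G$ by the matrix $\mathbb E[(x^*Gx)xx^*]$, which plays the role of the variance map in operator-valued free probability. Its increments are controlled by fourth moments alone.

Section II recalls MUSIC, Section III states the results, Section IV gives examples and Section V concludes. The longer proofs are in the appendix. We write $\sigma_{\min}$ for the $s$-th singular value of a matrix with $s$ columns (or of $Z$), which may be zero. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $u_+=\max(u,0)$. Logarithms are natural.

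## II. MUSIC Algorithm

Suppose $n>s$ and $\Phi^{\mathcal N}$ has rank $s$. Let $\mathcal P_2$ be the orthogonal projection onto the complement of the range of $Y=\Phi^{\mathcal N}Z$. Let $\mathcal P_2^E$ project onto the complement of the $s$ leading left singular vectors of $Y^E$. The noise-space correlation functions are
$$\mathcal R(\omega)=\frac{\|\mathcal P_2\phi^{\mathcal N}(\omega)\|}{\sqrt n},\qquad \mathcal R^E(\omega)=\frac{\|\mathcal P^E_2\phi^{\mathcal N}(\omega)\|}{\sqrt n}.$$
The first vanishes on $\mathcal S$, and MUSIC [15] looks for the small values of the second. The following standard subspace perturbation bound does not involve the largest singular value.

**Lemma 1.** *For every $\omega$,*
$$|\mathcal R^E(\omega)-\mathcal R(\omega)|\le\frac{2\|E\|}{\sigma_{\min}(\Phi^{\mathcal N})\,\sigma_{\min}(Z)}.$$

*Proof:* Since $Y$ has rank $s$, we have $\|\mathcal P_2^EY^E\|\le\|E\|$, and hence $\|\mathcal P_2^EY\|\le2\|E\|$. The two projections have equal rank, so
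$$\|\mathcal P_2^E-\mathcal P_2\|=\|\mathcal P_2^E(I-\mathcal P_2)\|\le2\|E\|/\sigma_s(Y).$$
Finally $\sigma_s(Y)\ge\sigma_{\min}(\Phi^{\mathcal N})\sigma_{\min}(Z)$. ∎

## III. Stability in Terms of Additive Energy

Let $\Gamma=\Phi^*\Phi/(N+1)$. The Hilbert inequality of Montgomery and Vaughan [16] gives
$$\|\Gamma-I\|\le\frac1{(N+1)q}.\tag{3}$$
If $\mathcal S$ lies on the DFT grid $\{k/(N+1)\}$, then $\Gamma=I$ and $Q$ is the usual additive energy in $\mathbb Z_{N+1}$.

**Theorem 1.** *Suppose $q\ge1/(N+1)$ and $0<A\le\lambda_{\min}(\Gamma)$. Let $s/A<n\le N+1$ and $\epsilon\in(0,1)$. With probability at least $1-\epsilon$,*
$$\frac1n\sigma_{\min}^2(\Phi^{\mathcal N})\ \ge\ \Big(\sqrt A-\sqrt{\frac sn}\Big)^2-22\Big(\frac{Q^{1/3}\log(4s/\epsilon)}{n}\Big)^{1/3}.\tag{4}$$

In particular, $\sigma^2_{\min}(\Phi^{\mathcal N})\ge An/8$ with probability at least $1-\epsilon$ once
$$n\ge C_A\big(s+Q^{1/3}\log(4s/\epsilon)\big),\tag{5}$$
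where $C_A$ depends only on $A$. Since $Q\le2s^3$, this recovers the order $s\log s$ of [1]. It also shows that, for fixed $A$ and $\epsilon$, a support can require that order only if $Q$ is a positive fraction of $s^3$.

The main term in (4) is exact for nearly orthogonal arrays.

**Theorem 2.** *Let $s\to\infty$ with $s/n\to y\in(0,1)$, $n\le N+1$ and $q\ge1/(N+1)$. Assume $\|\Gamma-I\|\to0$, as holds on the DFT grid or when $Nq\to\infty$. If $Q=o(s^3/\log^3s)$, then*
$$\sigma_{\min}(\Phi^{\mathcal N})/\sqrt n\ \longrightarrow\ 1-\sqrt y\quad\text{in probability.}$$

The dependence on $Q$ in these two theorems is optimal.

**Theorem 3.** *Let $s\to\infty$ and $s^{2/3}\le m\le s$. Let $N\ge s^5$, with $m$ dividing $N+1$. There is an $s$-element support on the DFT grid with $m^3\le Q\le3m^3$ such that, for $n\le\frac12m\log m$, we have $\sigma_{\min}(\Phi^{\mathcal N})=0$ with probability tending to one.*

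*Proof:* Take the subgroup $\{j/m\}$ together with $s-m$ independent uniform grid points. Consider a quadruple of indices in which the random points do not cancel formally. Some random point then has coefficient $\pm1$ or $\pm2$, so the quadruple is counted in (2) with probability at most $2/(N+1)$.

Since $2s^4<N+1$, there is a choice for which no such quadruple is counted. Its points are distinct. Only the $m^3$ subgroup quadruples and at most $2s^2$ trivial ones remain, which gives the bounds on $Q$.

The sensors can be coupled to independent uniform positions except with probability $n^2/N=o(1)$. By the coupon collector theorem, some residue class $\rho$ modulo $m$ is then empty with probability tending to one. In that case $\sum_{j=0}^{m-1}e^{2\pi ij\rho/m}\phi^{\mathcal N}(j/m)=0$. ∎

Since $n\ge s$ is always necessary, (5) has the right worst-case order for constant $\epsilon$ and large apertures. Taking $m=\lceil3n/\log s\rceil$ shows that Theorem 2 fails under the weaker hypothesis $Q=O(s^3/\log^3s)$.

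For MUSIC we must also keep $\mathcal R$ away from zero off the support.

**Theorem 4.** *Let $1/(N+1)<r\le q$ and $A=1-1/((N+1)r)$. Let $n\le N+1$ and $\epsilon\in(0,1)$. Suppose that*
$$\beta:=\sqrt A-\sqrt{\frac{s+1}n}>0,\qquad n\ge C\beta^{-6}\,Q^{1/3}\log\frac{2N}{\beta\epsilon},$$
*where $C$ is an absolute constant. With probability at least $1-\epsilon$, the following hold for all $Z$ of rank $s$ and all $E$:*
$$\sup_\omega|\mathcal R^E(\omega)-\mathcal R(\omega)|\le\delta:=\frac{4\|E\|}{\beta\sqrt n\,\sigma_{\min}(Z)},\qquad \inf_{d(\omega,\mathcal S)\ge r}\mathcal R(\omega)\ge\frac\beta4.\tag{6}$$
*If $\delta<\beta/8$, the set $\{\mathcal R^E\le\delta\}$ therefore contains $\mathcal S$ and lies within distance $r$ of it.*

*Proof:* Choose a maximal $\beta/(8\pi N)$-separated subset of $\{\omega:d(\omega,\mathcal S)\ge r\}$. It has at most $8\pi N/\beta$ points. For each such point $\omega$, the set $\mathcal S\cup\{\omega\}$ has gap at least $r$ and energy at most $Q+8(s+1)^2\le33Q$.

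Apply (3) and Theorem 1 to each of these sets and to $\mathcal S$, with failure probability $\epsilon\beta/(30N)$. For $C$ large, the error term in (4) is at most $3\beta^2/4$. With probability at least $1-\epsilon$, all the resulting smallest singular values are thus at least $\beta\sqrt n/2$.

Lemma 1 now gives the first bound in (6). Since $\sqrt n\,\mathcal R(\omega)=\min_c\|\phi^{\mathcal N}(\omega)-\Phi^{\mathcal N}c\|$, we also have $\mathcal R\ge\beta/2$ at the chosen points. The second bound follows because $\mathcal R$ is $2\pi N$-Lipschitz. ∎

**Remark 1.** If $Q^{1/3}\log N=o(s)$ and $Nr\to\infty$, Theorem 4 applies at every fixed ratio $n/s>1$ for large $s$. No method based on a noise space can do better, since $n\le s$ leaves no such space.

Behind these results is a statement that does not use the Fourier structure. Let $x$ be a random vector in $\mathbb C^s$ taking finitely many values, with
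$$\mathbb E\,xx^*=I,\qquad \mathbb E\,\|x\|^2xx^*\preceq DI,\qquad \mathbb E|x^*v|^4\le h\|v\|^4\quad(v\in\mathbb C^s).\tag{7}$$
Necessarily $D\ge s$ and $h\ge1$. If $\|x\|$ is constant, one may take $D=s$.

**Theorem 5.** *Let $x_1,\dots,x_n$ be independent copies of such a vector, let $\Sigma=\sum_kx_kx_k^*$, and suppose $n>D$. For $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*
$$\frac1n\lambda_{\min}(\Sigma)\ge\Big(1-\sqrt{\frac Dn}\Big)^2-5\Big(\frac{h\log(es/\epsilon)}n\Big)^{1/3}.$$

## IV. Examples

*Random supports.* A uniformly random $s$-subset of the DFT grid has $\mathbb EQ\le s^4/(N+1)+4s^2$. Theorem 2 therefore covers typical supports when $N/(s\log^3s)\to\infty$.

*A Cantor support.* Let $N+1\ge3^k$. Take the $s=2^k$ frequencies $j/(N+1)$ for which $j<3^k$ has only the ternary digits $0$ and $1$. Then $Q=6^k<s^{2.6}$, so Theorem 2 applies.

This support is far from random. Half of it is a translate of the other half. Projecting a row onto the vectors that agree on the two halves gives squared norm $\frac s2\big(1+\cos\frac{2\pi t}{N+1}\big)$, which does not concentrate at the rank $s/2$. Thus the condition of [9] fails. Moreover $h\ge(3/2)^k$, so [8] would ask for more than $s^{1.58}$ sensors.

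*The upper inequality behaves differently.* Let $m=s\lceil\log^4s\rceil$, and let $N\ge s^5$ with $m\mid N+1$. By the first example, the subgroup $\{j/m\}$ has an $s$-subset with $Q=O(s^3/\log^4s)$. Take $n=2s$.

By the standard balls-into-bins estimate, some class modulo $m$ contains at least $c\log s/\log\log s$ sensors with probability tending to one. Their rows coincide, so $\sigma_{\max}^2(\Phi^{\mathcal N})/n\to\infty$. Meanwhile $\sigma_{\min}(\Phi^{\mathcal N})/\sqrt n\to1-2^{-1/2}$. Under the hypotheses of Theorem 2, only the lower Ingham inequality survives, and by Lemma 1 it is the one MUSIC needs.

## V. Conclusions

The logarithm in the lower compressive Ingham inequality can be charged to the additive energy of the support. Below the level $s^3/\log^3s$, a random subarray of a nearly orthogonal array has the same limiting smallest singular value as a Gaussian matrix.

Three limitations remain. The energy gives the sharp worst-case sensor count, but we do not claim that it determines the count for each individual support. We have not optimized the constant or the outer exponent $1/3$ in (4). Finally, small energy forces $s=o(N)$, so Theorem 2 does not cover the dense regime simulated in [1].

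## Appendix

Section A bounds fourth moments by the energy, and Section B derives Theorem 1 from Theorem 5. Section C proves Theorem 5, and Section D proves Theorem 2.

### A. Fourth moments

Put $L=N+1\ge2$ and $\|f\|_p^p=L^{-1}\sum_{t=0}^N|f(t)|^p$.

**Lemma 2.** *If $q\ge1/L$, then*
$$\|\Phi c\|_4^4\le\tfrac{\pi^2}4\,Q\max_j|c_j|^4\qquad\text{and}\qquad\|\Phi c\|_4^4\le40\,Q^{1/3}\|c\|^4 .$$

*Proof:* Let $w(t)=\frac{\pi^2}4\big(\frac{\sin\pi u}{\pi u}\big)^2$ with $u=(t-N/2)/L$. Then $w\ge0$, and $w\ge1$ on $\{0,\dots,N\}$. By Poisson summation, $L^{-1}\sum_{t\in\mathbb Z}w(t)e^{-2\pi it\theta}$ has modulus at most $\pi^2/4$ and vanishes when $d(\theta,0)\ge1/L$.

Write $f(t)=\sum_jc_je^{-2\pi it\omega_j}$. Expanding $\sum_tw|f|^4$ gives the first claim. Expanding $\sum_tw|f|^2$ gives $\|\Phi c\|_2^2\le\frac{\pi^2}4\|c\|^2$.

Now let $\|c\|=1$ and split $c=c'+c''$, where $c'$ retains the entries of modulus above $Q^{-1/6}$. Then $\sum_j|c'_j|\le Q^{1/6}$, so
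$$\|\Phi c'\|_4^4\le Q^{1/3}\|\Phi c'\|_2^2\le\tfrac{\pi^2}4Q^{1/3}.$$
The first claim gives the same bound for $c''$. The triangle inequality yields $\|\Phi c\|_4^4\le4\pi^2Q^{1/3}$. ∎

### B. From independent sensors to a random subset

Let $\mathbf r_t$ be row $t$ of $\Phi$, and set $x=\Gamma^{-1/2}\mathbf r_t^*$ with $t$ uniform on $\{0,\dots,N\}$. Then $\mathbb Exx^*=I$ and $\|x\|^2\le s/A$. By Lemma 2, (7) holds with
$$D=s/A,\qquad h=40\,Q^{1/3}/A^2.\tag{8}$$
For a Hermitian matrix $X$, define
$$\Delta(X)=\Big(\big(1-\sqrt{D/n}\big)^2-\lambda_{\min}(X)/n\Big)_+,\qquad U(X)=\frac{n\Delta(X)^3}{125h}.$$
Theorem 5 says that $\mathbb P(e^{U(\Sigma)}>u)\le es/u$ for all $u>0$. Integrating gives $\mathbb Ee^{U(\Sigma)/2}\le2\sqrt{es}\le4s$.

The function $e^{U/2}$ is convex. By Hoeffding's comparison theorem, the expectation of a convex function of a sum does not increase when sampling with replacement is changed to sampling without replacement ([17]; see [18] for matrices). The same bound therefore holds for
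$$\Sigma'=\Gamma^{-1/2}(\Phi^{\mathcal N})^*\Phi^{\mathcal N}\Gamma^{-1/2}.$$
By Markov's inequality, with probability at least $1-\epsilon$,
$$\Delta(\Sigma')\le5\big(2h\log(4s/\epsilon)/n\big)^{1/3}.$$
Finally, $\sigma_{\min}^2(\Phi^{\mathcal N})\ge A\lambda_{\min}(\Sigma')$. Also $A\le1$, because $\operatorname{tr}\Gamma=s$, and $5\cdot80^{1/3}<22$. This proves Theorem 1. ∎

### C. The matrix-valued barrier

We use the following consequence of Lieb's concavity theorem.

**Lemma 3** (Tropp [19]). *Let $X_k$ be bounded adapted Hermitian $s\times s$ matrices. Let $U_k$ be bounded predictable Hermitian matrices with $\log\mathbb E_{k-1}e^{X_k}\preceq U_k$. Then $\operatorname{tr}\exp\sum_{j\le k}(X_j-U_j)$ is a supermartingale. Consequently, with probability at least $1-se^{-u}$, we have $\sum_{j\le k}(X_j-U_j)\preceq uI$ for all $k$.*

**Lemma 4.** *Assume (7), let $\mu>0$ and $\epsilon\in(0,1)$, and suppose $\eta:=(h\log(es/\epsilon)/n)^{1/3}\le1$. There is a random matrix $G\succ0$ with $\mathbb E\operatorname{tr}G\le\mu$ such that, with probability at least $1-\epsilon$,*
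$$\Sigma\succeq G^{-1}+\Big(\frac n{1+\mu}-\frac D\mu-5n\eta\Big)I.\tag{9}$$

*Proof:* Define the linear, order-preserving map
$$\mathcal K(X)=\mathbb E\big[(x^*Xx)\,xx^*\big].$$
By (7) and the Cauchy–Schwarz inequality,
$$\mathcal K(I)\preceq DI,\qquad\|\mathcal K(vv^*)\|\le h\|v\|^2.\tag{10}$$
Set
$$b=\frac{n\eta^2}{1+\mu},\qquad\theta=\frac{2b}h,\qquad\kappa=\frac{\eta(1+\mu)}2,$$
so that $\theta\kappa=\log(es/\epsilon)$. For $H\succ0$, put
$$V(H)=\mathbb E\Big[\frac{(1-b\|Hx\|^2)_+}{1+x^*Hx}\,xx^*\Big].$$
Note that $0\preceq V(H)\preceq I$.

*Step 1: the process.* Start from $G_0=(\mu/D)I$. Given $G_{k-1}\succ0$, choose $H_k\succ0$ such that
$$H_k+\eta H_k^2=G_{k-1}+H_kV_kH_k,\qquad V_k=V(H_k).\tag{11}$$

To see that a solution exists, take $F\succeq0$ and let $H(F)\succ0$ solve $H+\eta H^2=G_{k-1}+F$. The map $F\mapsto H(F)V(H(F))H(F)$ is continuous. Since $u(1-bu)_+\le1/b$ for $u\ge0$, it sends the compact convex set $\{F\succeq0:\operatorname{tr}F\le1/b\}$ into itself. Brouwer's theorem supplies a fixed point. We choose one for each of the finitely many histories $x_1,\dots,x_{k-1}$.

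Now reveal $x_k$ and set
$$G_k=(H_k^{-1}+x_kx_k^*)^{-1}=H_k-B_k,\qquad B_k=\frac{H_kx_kx_k^*H_k}{1+x_k^*H_kx_k}.$$
By (11),
$$G_k-G_{k-1}=H_kV_kH_k-B_k-\eta H_k^2.\tag{12}$$
Since $H_kV_kH_k\preceq\mathbb E_{k-1}B_k$, we obtain $\mathbb E\operatorname{tr}G_n\le\operatorname{tr}G_0\le\mu$. We take $G=G_n$.

*Step 2: a deterministic inequality.* Let $W=H_k^{1/2}(V_k-\eta I)H_k^{1/2}$. Equation (11) reads $G_{k-1}=H_k^{1/2}(I-W)H_k^{1/2}$, so $W\prec I$. Hence $(I-W)^{-1}\succeq I+W$, which gives
$$G_{k-1}^{-1}\succeq H_k^{-1}+V_k-\eta I=G_k^{-1}-x_kx_k^*+V_k-\eta I.$$
Summing over $k$,
$$\Sigma\succeq G_n^{-1}-\frac D\mu I+\sum_{k=1}^nV_k-n\eta I.\tag{13}$$

*Step 3: concentration of the potential.* By (10),
$$0\preceq\theta\mathcal K(B_k)\preceq2b\|H_kx_k\|^2I.$$
For $0\le u\le2v$ we have $e^{-u}\le1-(1-v)_+u$. Therefore
$$e^{-\theta\mathcal K(B_k)}\preceq I-\theta\,(1-b\|H_kx_k\|^2)_+\,\mathcal K(B_k).$$
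Take conditional expectations and use $\log X\preceq X-I$ to get
$$\log\mathbb E_{k-1}e^{-\theta\mathcal K(B_k)}\preceq-\theta\,\mathcal K(H_kV_kH_k).$$
By Lemma 3, with probability at least $1-\epsilon$,
$$\sum_{j\le k}\mathcal K(H_jV_jH_j-B_j)\preceq\kappa I\quad\text{for all }k\le n.$$
On this event, (12) and $\mathcal K(G_0)\preceq\mu I$ give
$$\mathcal K(G_k)+\eta\sum_{j\le k}\mathcal K(H_j^2)\preceq(\mu+\kappa)I,\qquad0\le k\le n.\tag{14}$$

*Step 4: the total advance of the barrier.* Both terms on the left of (14) are positive semidefinite, and $\mu+\kappa\le\frac32(1+\mu)$. Moreover, (11) implies $H_k\preceq G_{k-1}+H_k^2$. It follows that
$$\sum_k\mathcal K(H_k^2)\preceq\frac{3(1+\mu)}{2\eta}I,\qquad\sum_k\big(\mathcal K(H_k)-\mu I\big)\preceq\Big(n\kappa+\frac{3(1+\mu)}{2\eta}\Big)I.\tag{15}$$
For $u,v\ge0$, convexity of $1/(1+v)$ gives
$$\frac{(1-bu)_+}{1+v}\ge\frac1{1+\mu}-\frac{v-\mu}{(1+\mu)^2}-bu.$$
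Insert $u=x^*H_k^2x$ and $v=x^*H_kx$, multiply by $xx^*$, and average over $x$:
$$V_k\succeq\frac I{1+\mu}-\frac{\mathcal K(H_k)-\mu I}{(1+\mu)^2}-b\,\mathcal K(H_k^2).$$
Summing and using (15), we find
$$\sum_kV_k\succeq\Big(\frac n{1+\mu}-\frac{n\eta}2-\frac3{2\eta}-\frac{3n\eta}2\Big)I.$$
Since $n\eta^2\ge n\eta^3\ge1$, we have $1/\eta\le n\eta$. Substitution in (13) proves (9). ∎

Theorem 5 is trivial if $\eta>1$. Otherwise take $\mu=\sqrt D/(\sqrt n-\sqrt D)$ in Lemma 4. For this value, $n/(1+\mu)-D/\mu=(\sqrt n-\sqrt D)^2$. ∎

### D. The exact limit

The lower bound in Theorem 2 follows from Theorem 1 with $A=\lambda_{\min}(\Gamma)$ and $\epsilon=1/s$. For the upper bound, we show that the spectrum follows the Marchenko–Pastur law.

First use independent sensors and the vectors of Section B. By (8), $D/n\to y$, and $\eta\to0$ when $\epsilon=1/s$. Fix $z>0$, and let $\mu_z>0$ be the unique solution of
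$$y=\frac{\mu_z}{1+\mu_z}+z\mu_z.\tag{16}$$
Put $T=\operatorname{tr}(\Sigma+nzI)^{-1}$, so that $T\le s/(nz)$.

If $\mu>\mu_z$, then $1/(1+\mu)-y/\mu>-z$. For large $s$, inequality (9) therefore gives $\Sigma+nzI\succeq G^{-1}$, and so $T\le\operatorname{tr}G$, except with probability $1/s$. Hence $\limsup\mathbb ET\le\mu_z$.

Conversely, let $v_k=x_k^*(\Sigma-x_kx_k^*+nzI)^{-1}x_k$. The Sherman–Morrison formula gives
$$s=\sum_k\frac{v_k}{1+v_k}+nzT.$$
By independence and eigenvalue interlacing, $\mathbb Ev_k\le\mathbb ET+1/(nz)$. Jensen's inequality then shows that every limit point $\mu$ of $\mathbb ET$ satisfies $y\le\mu/(1+\mu)+z\mu$. Comparison with (16) gives $\mu\ge\mu_z$, so $\mathbb ET\to\mu_z$.

Changing one sample changes $T$ by at most $2/(nz)$, so $\operatorname{Var}T=O(1/n)$. Consequently,
$$s^{-1}\operatorname{tr}(\Sigma/n+zI)^{-1}\to\mu_z/y\quad\text{in probability.}$$
By (16), this limit is the Stieltjes transform at $-z$ of the Marchenko–Pastur law with ratio $y$. Since $z>0$ is arbitrary, the empirical spectral distribution of $\Sigma/n$ converges in probability to that law.

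It remains to pass to a random subset. Apply the first bound of Lemma 2 to $c=(1,\dots,1)$ and keep only the term $t=0$. This gives $s^4/(N+1)\le\pi^2Q/4$, so $n=o(N)$. The independent sample thus has $o(s)$ repetitions in expectation. Replacing them by uniformly chosen unused sensors produces $\mathcal N$, with $\operatorname{rank}(\Sigma'-\Sigma)=o(s)$ in probability.

Hence $\Sigma'/n$ has the same limiting law, whose support begins at $(1-\sqrt y)^2$. It follows that, in probability,
$$\frac1n\sigma_{\min}^2(\Phi^{\mathcal N})\le\frac{\|\Gamma\|}n\lambda_{\min}(\Sigma')\le(1-\sqrt y)^2+o(1).$$
This proves Theorem 2. ∎
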